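# Undecidable Questions About Minimizing Expected Time to See an Object in a Polygon With Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with unlimited omnidirectional vision searches a polygon with holes for a stationary, uniformly distributed target. Minimizing the expected detection time is known to be NP-hard. We show that two questions about the exact optimum are undecidable, even for polygons with integer coordinates and a fixed number of vertices. First, no algorithm decides whether the minimum is attained by a route of finite length. When it is, no computable function of the input bounds that length.

Second, no algorithm decides whether two instances have the same minimum expected detection time. Both results come from a polygon in which every optimal route simulates a two-counter machine, using the areas it has not yet seen as memory.

**Keywords:** Expected detection time · Visibility-based search · Undecidability

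## 1 Introduction and Related Work

Consider a robot that carries a camera through a building with a known floor plan, looking for a misplaced object. Minimizing the duration of the search in the worst case is the *watchman route problem* of Chin and Ntafos [7]. Sarmiento, Murrieta and Hutchinson [15] introduced the *average-case* version and showed that it is NP-hard in polygons with holes. Nguyen [13] extended the hardness to simple polygons. For those he also gave a pseudopolynomial-time approximation algorithm, using the budgeted watchman routes of [8]. We ask how far such algorithms can be pushed toward exact solutions. To our knowledge, NP-hardness is the strongest published obstacle, and it leaves room for an exact algorithm with exponential running time.

The discrete counterpart of the problem is the minimum latency problem. It is NP-hard on trees [18] and has approximation schemes on trees and in the plane [19,20]. It can always be solved by trying all orders of the points. Continuous search behaves differently. In the linear search problem of Bellman [6] and Beck [4], an optimal search of a bounded interval may turn infinitely often, as it does for the triangular density [5,3]. The searcher keeps turning just short of each end, because the last sliver is not yet worth the trip. Our construction starts from this effect.

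Undecidability is known for ray tracing and billiards [14,12,1], where a local law of motion prescribes the trajectory. It is also known for partially observable planning [10], where the hidden state changes according to transition matrices given in the input. In our problem the target never moves, the prior is uniform, and the robot may go anywhere in the polygon. The computation has to be forced by optimality alone. We borrow the simulation of machines by piecewise linear maps from [9,17]. We also represent signed weights as offsets in a stochastic matrix, in the spirit of [2].

We prove the following for visibility-based search in polygons with holes, with integer coordinates and a fixed number of vertices:

1. It is undecidable whether some route of finite length minimizes the expected detection time. The length of such a route has no computable bound (Theorem 2).
2. It is undecidable whether two instances have the same minimum expected detection time (Theorem 3). Thus no algorithm, whatever its running time, outputs the optimal value in a form that can be tested for equality.

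Section 3 carries out the simulation on a tree. Section 4 realizes that tree by a polygon.

## 2 Preliminaries

Let $R$ be a closed polygon with holes, with area $|R|$ and starting point $s$. Two points *see* each other if the segment joining them lies in $R$. A *route* is a 1-Lipschitz map $\gamma:[0,\infty)\to R$ with $\gamma(0)=s$. The *latency* $t_\gamma(y)$ is the first time at which $\gamma$ sees $y$. For a uniform target, the detection time $T$ satisfies
$$E[T\mid\gamma]=\frac{\operatorname{cost}(\gamma)}{|R|},\qquad \operatorname{cost}(\gamma)=\int_R t_\gamma(y)\,dy .$$
A route *terminates* if it has seen all of $R$ at some finite time. The set seen by a given time is closed, so it suffices that the unseen area be zero.

An optimal route always exists. A minimizing sequence has a locally uniformly convergent subsequence $\gamma_j\to\gamma$. Visibility is a closed relation, so $t_\gamma\le\liminf t_{\gamma_j}$, and Fatou's lemma applies. We write $\mathrm{OPT}(R,s)$ for the minimum of $E[T\mid\gamma]$.

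Terminating routes have the same infimum. Indeed, interrupting a route at time $t$ to follow a watchman route adds at most a constant times the area unseen at $t$. If only finite routes are admitted, as in [13], the first problem below therefore asks whether an optimal solution exists.

**The finite optimum problem.** Given $(R,s)$, decide whether some optimal route terminates.

**The comparison problem.** Given $(R,s)$ and $(R',s')$, decide whether $\mathrm{OPT}(R,s)=\mathrm{OPT}(R',s')$.

We use two classical facts.

* **(M)** There is a two-counter machine $\mathcal M$ for which it is undecidable, given $N$, whether $\mathcal M$ halts from the counter values $(N,0)$ [11, Ch. 14].
* **(Q)** For positive rationals $\alpha_1,\dots,\alpha_4,A$, the equation $\sum_l\alpha_lu_l^2=A$ has a solution in positive rationals.

For (Q), every indefinite rational quadratic form in five variables has a nontrivial rational zero [16, Ch. IV]. This gives one rational point on the ellipsoid. Projection from that point shows that rational points are dense on it.

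For vectors, $|\cdot|$ is the maximum norm and $\operatorname{avg}$ is the mean of the coordinates. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $t_+=\max(t,0)$. Unless stated otherwise, implied constants may depend on all fixed parts of the construction. They never depend on $N$, on the sizes of the wedges introduced below, or on time.

## 3 Simulating a Counter Machine by Searching a Comb

Suppose the robot turns back at distance $x$ from the end of a dead end, leaving area $\alpha x^2$ unseen until it is revisited $\Delta$ time units later. If area $S$ is waiting elsewhere, the cost changes by $\Delta\alpha x^2-2Sx$. The best $x$ is proportional to $S$, so the area left behind is proportional to $S^2$. Each pass of the robot thus applies a quadratic map to the vector of unseen areas. We arrange that the ratios of these areas have a fixed point, and that small deviations from it evolve like $\mathcal M$.

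### 3.1 The machine as a piecewise linear map

In each state, $\mathcal M$ either increments a counter, or branches on whether a counter is zero and decrements it if not. Let the halting state loop forever. Encode a configuration as $w=(u,q,m_1,m_2)$, where $u=1$, $q$ is the indicator vector of the state, and $m_1,m_2$ are the counters.

The indicator that a transition out of state $j$ fires is $[q_j\ge1]$, or $[q_j-m_i\ge1]$, or their difference. The next $q$ and the changes of the counters are signed sums of these indicators. Replace each $[t\ge 1]$ by
$$(3t-u)_+-(3t-2u)_+,$$
and copy $u,m_1,m_2$ using $t=t_+-(-t)_+$. One step of $\mathcal M$ becomes a positively homogeneous map
$$F(w)=\sum_{g=1}^n(\lambda_gw)_+\,f_g$$
with integer linear forms $\lambda_g$ and integer vectors $f_g$.

Let $w_r^*$ be the configuration after $r$ steps on input $N$. The form $h(w)=2q_{\rm halt}-u$ equals $1$ at $w_r^*$ if $\mathcal M$ has halted, and $-1$ otherwise.

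**Lemma 1.** *Suppose $\hat w_0=w_0^*$ and $|\hat w_{j+1}-F(\hat w_j)|\le\vartheta2^{-j}$ for $j<r$. If $(N+1)\vartheta$ is sufficiently small, then $|\hat w_r|=O(N+r+1)$ and $|h(\hat w_r)-h(w_r^*)|\le\frac12$.*

*Proof.* The first coordinates satisfy $|u_j-u_r|\le2\vartheta2^{-j}$ for $j\le r$. It suffices to show by induction that $|\hat w_r-u_rw_r^*|\le(2N+6)\vartheta$.

If this holds for all $j<r$, then each threshold at $\hat w_j$ equals exactly $u_j$ times its value at $w_j^*$. The state coordinates of $\hat w_r$ are then within $2\vartheta$ of $u_rq_r^*$. A counter with true values $m_0^*,m_1^*,\dots$ is within $2\vartheta$ of
$$u_0m_0^*+\sum_{j<r}u_j(m^*_{j+1}-m^*_j),$$
which is within $(2N+4)\vartheta$ of $u_rm_r^*$. ∎

### 3.2 The comb

Let $k=4n+1$. We will choose a large integer $\Lambda$ and then a small rational $\ell\in(0,\frac1{10k}]$. The *comb* is a metric tree consisting of a straight spine with arms, whose tips are called *sites*. For $0\le i\le k$, the sites $a_i$ and $b_i$ have arms of length $\ell$, attached at positions $i$ and $2k+\Lambda-i$.

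The *rightward sweep* is the sequence $a_0,a_1,\dots,a_k,b_0$. The *leftward sweep* is $b_0,b_1,\dots,b_k,a_0$. Within either sweep we number the sites $0,\dots,k+1$. Going from tip to tip, the robot reaches them at times
$$\tau_i=i(1+2\ell)\quad(i\le k),\qquad\tau_{k+1}=2k+\Lambda+2\ell(k+1).$$
The time from site $i$ of one sweep to site $j$ of the next is $\Delta_{ij}=\tau_{k+1}-\tau_i+\tau_j$.

There is one more site, the *lookout* $\star$. Its arm is attached at position $2k+\Lambda+1$, and its distance from $b_0$ is $\tau_{k+1}-\frac12$.

The target lies in a finite union of small triangles, called *wedges*. Each wedge has an apex $z$ and is *linked* to some sites. A link to site $p$ comes with a smooth function $d_p$. It vanishes at $z$, and its differential is positive on all nonzero vectors of the wedge's cone. A point $y$ is detected when the robot comes within $d_p(y)$ of a linked site $p$. The robot starts on the arm of $a_0$, at distance $\ell/4$ from the tip, and minimizes the integral of the latency.

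The part of the cone with $d_p<x$ has area $\alpha x^2+O(x^3)$. We call $\alpha$ the *coefficient* of the link. Area may be measured in any fixed unit. Only the sizes of the wedges will depend on $N$.

Every wedge is linked to $\star$. Its other links are of one of three kinds.

* A *clock wedge* is linked to $a_0$ or to $b_0$.
* A *wire* is linked to one $a_i$ and one $b_j$, with $i,j\ge1$.
* A wedge of *gate* $g\in\{1,\dots,n\}$ is linked to $b_{4g-3}$, $b_{4g-2}$ and $a_1$.

The *class* of a wedge in a sweep is the number of the first site of that sweep to which it is linked.

The coefficients are specified by numbers $\eta,\beta_g>0$ and, for each sweep, a positive $k\times k$ matrix $P$ with row sums 1. We write $P^a$ for the rightward sweep and $P^b$ for the leftward one. For each sweep put
$$W_0=2\tau_{k+1},\qquad W_i=\eta\sum_{j=1}^kP_{ji}\Delta_{ij}\quad(1\le i\le k),$$
and for $0\le i\le k$ put $\bar S_i=1+\eta(k-i)$ and $\bar x_i=W_i/\bar S_i$. We require two conditions.

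**(C1)** In each sweep, the coefficients at site $0$ sum to $1/\bar x_0^2$. For $1\le i,j\le k$, take the wedges of class $i$ that have class $j$ in the opposite sweep. Their coefficients at site $i$ sum to $\eta P_{ji}/\bar x_i^2$.

**(C2)** Let $i=4g-3$ in the leftward sweep. Replace the wedges of gate $g$ by their cones and the functions $d_p$ by their differentials. Let $G_g(\xi,\xi')$ be the total area of $\{d_{b_i}<\bar x_i\xi,\ d_{b_{i+1}}\ge\bar x_{i+1}\xi'\}$. Then $G_g(\xi,\xi')\le\beta_g(\xi-\xi')_+^2$ for all $\xi,\xi'\ge0$, with equality near $(1,1)$.

### 3.3 Choosing the parameters

All limits in this subsection are for $\Lambda\to\infty$, uniformly in $\ell\in[0,\frac1{10k}]$. For $e\in\mathbb R^k$ define
$$\sigma_i=1+\frac{\eta}{\bar S_i}\sum_{j>i}e_j\quad(0\le i\le k),\qquad (De)_i=\sigma_i-\sigma_0\quad(1\le i\le k).$$
The map $D$ is linear.

**The rightward sweep.** Take $P^a=\frac12(I+J/k)$. Put
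$$W_0^\star=2\tau_{k+1}-\tfrac12,\qquad W_i^\star=\eta\left(2\tau_{k+1}-\tau_i-\tfrac12\right)\quad(1\le i\le k),\qquad\chi_i=\frac{W_i^2}{W_i^\star}-W_i .$$
Here $\chi_0$ does not depend on $\eta$ and tends to $\frac12$. For $i\ge1$, the ratio $\chi_i/(\eta\Lambda)$ does not depend on $\eta$ and tends to $-\frac12$. So there is a unique positive rational $\eta$ with $\sum_{i=0}^k\chi_i=0$, and we choose it. Then $\eta\Lambda\to1/k$ and $\chi_i\to-\frac1{2k}$ for $i\ge1$. Define
$$\chi(e)=2\sum_{i=1}^k\chi_i(De)_i,\qquad K=2DP^aD .$$

**Encoding configurations.** Let $l_gv=v_{4g-3}-v_{4g-2}$ and $l'_gv=v_{4g-1}-v_{4g}$. The vector $De/\eta$ tends to the vector $v$ with $v_i=-\sum_{j\le i}e_j$, which is an invertible change of coordinates. In these coordinates $\sum_je_j=-v_k$, and
$$\eta^{-2}l_gKe\to v_{4g-2}+\operatorname{avg}v,\qquad \eta^{-2}l'_gKe\to v_{4g}+\operatorname{avg}v,$$
$$\eta^{-2}\operatorname{avg}Ke\to-\frac1k\sum_j(k+1-j)(v_j+\operatorname{avg}v),\qquad\eta^{-1}\chi(e)\to-\operatorname{avg}v .$$
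These $2n+3$ limiting forms span the same space as $v_2,v_4,\dots,v_{4n},v_k,\sum v_j,\sum jv_j$. The latter are independent, as the coordinates $v_1$ and $v_3$ show.

Hence for large $\Lambda$ there are a matrix $\Omega$ with column sums $0$ and a vector $\omega_0$ with coordinate sum $1$ such that, for all $g$,
$$\begin{gathered}l_gK\Omega=l'_gK\Omega=\eta^2\lambda_g,\qquad\operatorname{avg}K\Omega=0,\qquad\chi\Omega=\eta h,\\ l_gK\omega_0=l'_gK\omega_0=\operatorname{avg}K\omega_0=\chi(\omega_0)=0 .\end{gathered}\tag{1}$$
Take the solutions of least Euclidean norm. They are rational, continuous in $\ell$, and bounded as $\Lambda\to\infty$.

**The leftward sweep.** Let $\omega_g=\Omega f_g-\omega_0$, whose coordinates sum to $-1$. With $i=4g-3$, put
$$\kappa_g=\frac{-(1+2\ell)}{\sum_j(\omega_g)_j(\Delta_{ij}+\Delta_{i+1,j})}\sim\frac{1+2\ell}{2\Lambda},\qquad P^b=\frac Jk+\sum_g\kappa_g\omega_g(l_g-l_g').$$
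The rows of $P^b$ sum to 1. Since $\Delta_{ij}-\Delta_{i+1,j}=1+2\ell$, the choice of $\kappa_g$ gives $W_i=W_{i+1}$ in the leftward sweep. Finally put
$$\rho_g=1+\frac1{8\kappa_g\eta^2},\qquad\beta_g=\Big(1-\frac1{\rho_g}\Big)\frac{W_i}{2\Delta_{i+1,1}},\qquad\varphi_g(t)=t+(\rho_g-1)t_+ .$$

Note that $W_i/(2\eta\Delta_{i+1,1})\to\frac12$ and $K\to0$. Fix $\Lambda$ so large that, for all $\ell$,
$$\kappa_g>0,\qquad P_{ji}\ge\tfrac1{2k},\qquad\beta_g\le\eta\le\tfrac1k,\qquad|2\operatorname{avg}K\mathbf 1|\le\tfrac1{16}.\tag{2}$$

**The objective of one sweep.** For $\xi=(\xi_0,\dots,\xi_k)\ge0$ let
$$\Phi(\xi)=\sum_{i=0}^kW_i(\xi_i^2-2\sigma_i\xi_i)-\sum_g\Delta_{4g-2,1}\,G_g(\xi_{4g-3},\xi_{4g-2}).$$
The second sum is present only in the leftward sweep.

**Lemma 2.** *Let $\xi^*=\sigma$, except that in the leftward sweep, for each $i=4g-3$,*
$$\xi_i^*+\xi_{i+1}^*=\sigma_i+\sigma_{i+1},\qquad\xi_i^*-\xi^*_{i+1}=\varphi_g(\sigma_i-\sigma_{i+1}).$$
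*For small $|e|$ we have $\Phi(\xi)\ge\Phi(\xi^*)+c_\Phi|\xi-\xi^*|^2$, where $c_\Phi>0$ does not depend on $\ell$.*

*Proof.* By (C2), replacing $G_g$ with $\beta_g(\xi_i-\xi_{i+1})_+^2$ gives a lower bound for $\Phi$ that is exact near $\mathbf 1$. Put $p=\xi_i+\xi_{i+1}$ and $d=\xi_i-\xi_{i+1}$. The pair contributes
$$\frac{W_i}2\Big(p^2+d^2-\big(1-\rho_g^{-1}\big)d_+^2\Big)-W_i\big((\sigma_i+\sigma_{i+1})p+(\sigma_i-\sigma_{i+1})d\big).$$
So the lower bound is strongly convex, with minimizer $\xi^*$. Its modulus is uniform in $\ell$, because all $W_i$ and $\rho_g$ are positive and continuous on $[0,\frac1{10k}]$. ∎

Now fix $\ell>0$ so small that $6\ell(k+1)<\eta/2$ and that, whenever $|\xi^*-\mathbf 1|\le\frac14$, the quantity
$$c_\Phi|\xi-\xi^*|^2+\min\Big\{\frac\eta{2k}\xi_k^2-4\ell(k+1)|\xi|^2,\ 2\ell\xi_0^2\Big\}\tag{3}$$
is at least a positive constant. This is possible. If $|\xi-\xi^*|\le\frac14$, then all $\xi_i$ lie in $[\frac12,\frac32]$. Otherwise $|\xi|\le6|\xi-\xi^*|$.

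### 3.4 Analyzing the optimal route

A *visit* is a stay on one arm during which positive area is detected. Consecutive visits to the same arm are merged. The *gap* of a visit is its closest approach to the tip. Moving at unit speed directly between the turning points of the visits delays almost no point. So we may assume that an optimal route does this.

The unseen part of a wedge is always cut out by inequalities $d_p<x_p$. It therefore lies between two sectors about the apex whose radii are comparable to the square root of its area.

**Lemma 3.** *Start at site $0$ of a sweep and go from tip to tip through a sequence of sites. Suppose the sequence first differs from $1,\dots,k+1$ in position $j$, possibly by ending. If the sweep is leftward, suppose also that it does not begin with $\star$.*

*(a) If $j\le k$, no wedge of class $j$ is reached before $\tau_j+1$, and no wedge of class $i\ge1$ before $\tau_i-2\ell(k+1)$.*

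*(b) If $j=k+1$, each class $i\le k$ is reached at $\tau_i$, and class $k+1$ not before $\tau_{k+1}+2\ell$.*

*Here a wedge is reached when one of its linked sites is.*

*Proof.* Under these assumptions $\star$ is not reached before $\tau_{k+1}+1$. Every other site linked to class $i$ lies at least as far along the spine as site $i$. This gives the bound $\tau_i-2\ell(k+1)$.

Let $j\le k$. From site $j-1$, any site beyond $j$ is at least 1 farther than $j$. Reaching $j$ by way of another site takes at least 2 longer than going directly. For $j=k+1$, an intermediate site adds at least $2\ell$. ∎

Consider the moment just before the visit to site $0$ of a sweep. We say that the state is *regular with scale $M$ and signal $e$* if:

* class $k+1$ has unseen area $M$;
* class $j$ has unseen area $\eta M(1+e_j)$ for $1\le j\le k$;
* every wedge has unseen area at least $cM$, for a small fixed $c>0$.

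**Lemma 4.** *Suppose that an optimal route is in a regular state, that its next visits are $0,1,\dots,k+1$, and that $|e|$ and all wedges are sufficiently small.*

*(a) After a leftward sweep, the route performs the rightward sweep. After a rightward sweep, it performs the leftward sweep or visits $\star$. For a constant $C$, it does the former if $\chi(e)<-C(|e|^2+M)$, and the latter if $\chi(e)>C(|e|^2+M)$.*

*(b) If it performs the opposite sweep, it starts that sweep in a regular state, with scale $M'\le2M^2$ and signal*
$$e'=2P\,(\xi^*_i-\sigma_0)_{i=1}^k+O\big(|e|^2+\sqrt M\big).$$

*Proof.* Let $x_0,\dots,x_{k+1}$ be the gaps. Measure time from the moment at which the robot would reach site $0$ if it did not turn. Let $C_0$ be the cost of the unseen points when all these gaps are zero.

Call $\tau_i-d_i(y)-2\sum_{j<i}x_j$ the *scheduled time* of an unseen point $y$ of class $i$. If $d_i(y)\ge x_i$, it is detected on schedule. Otherwise it is *missed*, and is late by at least $\frac12$. The classes after $i$ have unseen area $M\bar S_i\sigma_i$, so
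$$\text{cost}-C_0=-2M\sum_{i=0}^k\bar S_i\sigma_ix_i+\int_{\text{missed}}\text{lateness}.\tag{4}$$

*The gaps are small.* Each visit detects something. Thus $x_i=O(\sqrt M)$ for $i\ge1$, and $x_0$ is at most a constant times the largest unseen radius in class $0$. By regularity, the area missed in class $i$ is at least a constant times $x_i^2$. Optimality makes (4) nonpositive, so $\sum x_i^2=O(M\sum x_i)$. Hence all gaps are $O(M)$.

Write $x_i=M\bar x_i\xi_i$ for $i\le k$, so that $\xi=O(1)$. The first term of (4) becomes $-2M^2\sum W_i\sigma_i\xi_i$.

*The missed areas.* The new cuts are at distance $O(M)$ from the apexes, well inside the old unseen parts. Linearizing the $d_p$ changes areas by $O(M^3)$. Up to this error, (C1) gives the following.

* Site $0$ misses area $M^2\xi_0^2$, which has class $k+1$ in the next sweep.
* Site $i\in\{1,\dots,k\}$ misses area $M^2\eta P_{ji}\xi_i^2$ in wedges that have class $j$ in the next sweep.
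* In a leftward sweep, area $M^2G_g$ missed at site $4g-3$ is caught at site $4g-2$. This is $\Delta_{4g-2,1}$ sooner than the next sweep would catch it.

*The continuation.* After visit $k+1$ the unseen area is $O(M^2)$, so all later gaps are $O(M)$. Later travel times are therefore at least $1-O(M)$ times the tip-to-tip times. Divide (4) by $M^2$ and discard the lateness in class $k+1$. Up to $O(M)$, the result is at least:

* $\Phi(\xi)$, if the opposite sweep follows;
* $\Phi^\star(\xi)=\sum_i(W_i^\star\xi_i^2-2W_i\sigma_i\xi_i)$, if the sweep is rightward and $\star$ follows (the columns of $P^a$ sum to 1);
* $\Phi(\xi)$ plus the minimum in (3), in all other cases.

The last bound follows from Lemma 3 and (2). Up to the same error, the missed area is at most $2M^2|\xi|^2$ in total. At least $M^2\eta\xi_k^2/(2k)$ of it lies in each class $j\le k$ of the next sweep.

The first two bounds are attained up to $O(M)$ for any bounded $\xi\ge0$, by taking all subsequent gaps to be zero. By Lemma 2 and (3), the third case is not optimal. In a rightward sweep, $\sum\chi_i=0$ gives
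$$\min\Phi-\min\Phi^\star=\sum_{i=0}^k\chi_i\sigma_i^2=\sum_{i=1}^k\chi_i(\sigma_i^2-\sigma_0^2)=\chi(e)+O(|e|^2).$$
This proves (a).

If the opposite sweep follows, then $\Phi(\xi)\le\Phi(\xi^*)+O(M)$. By Lemma 2, $\xi=\xi^*+O(\sqrt M)$. In particular $\xi$ is close to $\mathbf 1$, so every wedge retains area at least a fixed multiple of $M^2$. We take $c$ below half of that multiple. Also $G_g=O(|e|^2+M)$. Hence $M'=M^2\xi_0^2+O(M^3)$ and
$$1+e'_j=\sum_iP_{ji}(\xi_i/\xi_0)^2+O(|e|^2+M).$$
Expanding to first order proves (b). ∎

**The input.** Let $\delta=\delta_0(N+1)^{-4}$, for a sufficiently small rational constant $\delta_0$. Give each wedge linked to $a_0$ an area in $[\delta^2,2\delta^2]$. Size the other wedges, with comparable areas within each class, so that the initial state is regular for the rightward sweep, with
$$M_0\in[\delta^4,2\delta^4],\qquad|e_0-\delta\,\Omega w_0^*|\le\delta^2 .$$
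From here on, $e_r$ denotes the whole signal vector at the start of *round* $r$. A round is a rightward sweep followed by a leftward sweep.

**Theorem 1.** *Consider a comb with the parameters and wedge sizes above, satisfying (C1) and (C2). If $\mathcal M$ does not halt on $N$, every optimal route sweeps forever and always leaves positive area unseen. If $\mathcal M$ halts after exactly $r$ steps, every optimal route performs $2r+1$ sweeps and then finishes with a visit to $\star$.*

*Proof.* The first visit is to $a_0$. Otherwise its wedges, of area at least $\delta^2$, wait at least 1 instead of at most $\ell/4$, while all other wedges can be served at cost $O(\delta^4)$.

All gaps are $O(\delta)$. If the next visits were not $1,\dots,k+1$, then by Lemma 3 the cost would exceed $C_0$ by at least
$$\big(\min\{\eta/2-6\ell(k+1),\,2\ell\}-O(\delta)\big)M_0>0.$$
So the route begins with a rightward sweep.

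Suppose it completes round $r$. Two applications of Lemma 4 give $M_{r+1}\le M_r/64$ and $e_{r+1}=\Gamma(e_r)+E_{r+1}$, where $|E_{r+1}|=O(|e_r|^2+\sqrt{M_r})$ and
$$\Gamma(e)=2\operatorname{avg}(Ke)\,\mathbf 1+\sum_g2\kappa_g\big[\varphi_g(l_gKe)-l'_gKe\big]\,\omega_g .$$
We maintain a decomposition
$$e_r=\Omega w_r+\mu_r\mathbf 1+\nu_r\omega_0+E_r,$$
starting from $w_0=\delta w_0^*$ and $\mu_0=\nu_0=0$. Put $\varepsilon_r=|\mu_r|+|E_r|$.

By (1) and the choice of $\rho_g$, the coefficient of $\omega_g$ in $\Gamma(e_r)$ is $\zeta_g=\frac14(\lambda_gw_r)_++O(\varepsilon_r)$. Set
$$w_{r+1}=\sum_g\zeta_gf_g,\qquad\nu_{r+1}=-\sum_g\zeta_g,\qquad\mu_{r+1}=2\operatorname{avg}Ke_r.$$
This continues the decomposition. By (1) and (2),
$$w_{r+1}=\tfrac14F(w_r)+O(\varepsilon_r),\quad|\mu_{r+1}|\le\tfrac1{16}|\mu_r|+O(|E_r|),\quad|\nu_{r+1}|=O(|w_r|+\varepsilon_r).\tag{5}$$

We claim that $\varepsilon_r\le\delta^{3/2}8^{-r}$ in every round that starts. This holds for $r=0$. Assume it up to $r$. Then $\hat w_j=4^jw_j/\delta$ satisfies Lemma 1 with $\vartheta=O(\sqrt\delta)$. Hence
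$$|e_j|=O\big(\delta(N+j+1)4^{-j}\big)\qquad(j\le r),$$
which is small enough for Lemma 4. It follows that $|E_j|=O(\delta^2(N+1)^28^{-j})$ for $j\le r+1$. By (5), the same bound holds for $|\mu_j|$. Since $\delta^2(N+1)^2=\sqrt{\delta_0}\,\delta^{3/2}$, the claim follows for small $\delta_0$.

Finally, (1) gives
$$\chi(e_r)=\eta\,\delta\,4^{-r}\big(h(\hat w_r)+O(\sqrt\delta)\big),$$
while $|e_r|^2+M_r=O(\delta^{3/2}8^{-r})$. By Lemmas 1 and 4, the rightward sweep of round $r$ is followed by $\star$ exactly when $w_r^*$ is halting. That visit detects everything, since going on to the tip is faster than any later visit. Until then the state is regular, so positive area is unseen. ∎

## 4 Minimizing Expected Time to See an Object

We now build a polygon in which, after a forced initial walk, the search is exactly the search of the comb.

### 4.1 The construction

We use four clock wedges for each of $a_0$ and $b_0$, four wires for each pair $(a_i,b_j)$ with $i,j\ge1$, and four wedges for each gate. Let $m$ be the total number of wedges. Let $L$ be an integer at least three times the diameter of the comb, and let $X=10L$. Site $p$ has spine position $X_p$ and arm length $\ell_p$.

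The remaining parameters are rational and are chosen in this order: a large height $H$, the pivots, the size of the blockers, the length of the slits, and $\delta_0$. Each of the last three is sufficiently small in terms of everything before it.

* **Corridor.** This is $[-1,X+3]\times[-1,0]$. Its lower side is the *floor* and its upper side the *ceiling*. The starting point is $s=(X+3,-1)$.
* **Hall.** This is the convex quadrilateral with vertices $(X,-1)$, $s$, $(X+3,(10X+m+1)H)$ and $(-1,H)$. Its edge from $(X,-1)$ to $(-1,H)$ is the *underside*, which crosses the ceiling at a point $q_1$. Put $q_0=(X-2,0)$ and $q_2=(X+3,0)$.
* **Niches.** The $j$-th wedge has apex $z=(X+3,(10X+j)H)$. Attach to the right side of the hall the triangle $\{z+t(z-q):q\in q_0q_2,\ 0\le t\le t_z\}$. The wedge is the part with $q\in q_0q_1$. Its size is set by $t_z$.
* **Walls and doors.** Identify site $p$ with the point $(X_p,\ell_p+\ell/4)$. Its *wall* is the vertical segment from the *foot* $(X_p,0)$ up to height $L$, or up to height $H/2$ if $p=a_0$. Its *door* is the triangle with vertices $(X_p-3\ell/4,0)$, $(X_p,0)$ and $(X_p,\ell)$.
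* **Channels.** For each link, the *sight line* $pz$ crosses the underside at an abscissa in $(X_p,X_p+\frac18)$. The *slit* of the link is a short segment of the underside centered there. Its *spike* is the convex hull of the slit and the wall of $p$. The *channel* of $p$ is the union of its spikes. Different channels are disjoint.
* **Blockers.** Each link has a *pivot* $v=z+\frac u{1+u}(p-z)$, with $u>0$ small. Its *blocker* is the triangle with vertices $v$, $(X+1,-1)$ and $(X+2,-1)$, shrunk toward $v$. It touches its own sight line from below. With $v$ close to $z$ and the blockers small, they are disjoint, lie inside the hall, and avoid all other sight lines and all segments from an apex to $q_1$.

The polygon $R_N$ is the union of the corridor, hall, niches, doors and channels, minus the interiors of the blockers. Only the numbers $t_z$ depend on $N$. A channel has no openings other than its slits and the vertical side of its door.

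**Choosing the pivots.** For $y$ in a wedge linked to $p$, the line through $y$ and the pivot meets the wall below $p$. Let $d_p(y)$ be the distance from that point to $p$. By similar triangles, the differential of $d_p$ is $1/u$ times the vertical distance of $y$ above the line $pz$. The coefficient of the link is thus $\alpha=\alpha^0u^2$, where $\alpha^0$ is a positive rational independent of $u$.

For $y=z+t(z-q)$, that vertical distance is proportional to $t\,|q\hat p|$. Here $\hat p$ is the point of the line $pz$ at height $0$, which tends to the foot as $H\to\infty$.

Consider a wedge of gate $g$, and let $i=4g-3$. The ratio of the linear forms $d_{b_{i+1}}/\bar x_{i+1}$ and $d_{b_i}/\bar x_i$ is strictly monotone in $q\in q_0q_1$. It varies by a factor of at most $1+4/X$. Choose the rational ratio of the two parameters $u$ so that its maximum is $1$. Its minimum $\theta$ then satisfies $0<1-\theta<\frac1{2k}$.

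In suitable coordinates $r,r'\ge0$ on the cone, the two forms are $r+\theta r'$ and $r+r'$. The set in (C2) lies in the triangle
$$r'\ge0,\qquad r+r'<\xi,\qquad r+\theta r'\ge\xi',$$
and equals it when $\xi'\ge\theta\xi$. The triangle has area $\alpha\bar x_i^2(\xi-\xi')_+^2/(1-\theta)$, where $\alpha$ is the coefficient at $b_i$. So (C2) holds if the four wedges of the gate satisfy
$$\sum_{l=1}^4\frac{\alpha_l^0\bar x_i^2}{1-\theta_l}\,u_l^2=\beta_g,$$
and (Q) provides such $u_l$.

By (2), the gate's coefficients at $b_i$ sum to less than the total $\eta P^b_{1i}/\bar x_i^2$ required by (C1). Choose its parameters at $a_1$ small enough to stay below the required total there as well. Each equation of (C1) now prescribes a positive rational sum for four further links, and no link occurs in two equations. Solve them by (Q). Take $u=1$ for the links to $\star$.

Finally, multiply every $u$ by one small rational number, and the unit of area by its square. This preserves (C1) and (C2) and brings each pivot close to its apex.

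### 4.2 Analyzing the optimal route

Call a point *active* if it lies in a channel at height at least $\ell$, in the hall at height at least $0$, or in a niche.

**Lemma 5.** *(a) Let $y$ be interior to a wedge. For each linked site $p$, the wall point $d_p(y)$ below $p$ sees $y$. Every point that sees $y$ is active. If such a point lies in the channel of a site $p$ below height $L$, then $p$ is linked to the wedge and the point is at most $d_p(y)$ lower than $p$.*

*(b) A path in the corridor from $s$ to abscissa $0$ sees all of $R_N$ outside the wedges and the channel of $a_0$.*

*Proof.* (a) The segment from the stated wall point to $y$ is close to the sight line. It passes through the spike, the slit and the hall, grazes the pivot, and enters the niche.

Conversely, a segment from $y$ can leave the niche only at or above $z$. If it descends, its line reaches height $0$ to the left of $q_1$. So it ends in the hall above the corridor, or passes through a slit of some site $p$.

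Suppose this slit belongs to a different wedge, with apex $z'$. Divide all heights by $H$ and let $H\to\infty$. The part of the channel below height $L$ shrinks to the foot. The center of the slit tends to an interior point of the segment from the foot to $z'$. The line through $z$ and that point misses the foot. So for large $H$, short slits and small niches, the segment ends in the channel above height $L$.

If the slit belongs to the wedge of $y$, the segment is close to the sight line. The blocker then prevents it from passing below the pivot. Its line meets the wall near $p$, at most $d_p(y)$ below $p$, and the segment cannot continue past the wall.

(b) The corridor is convex. So is the union of a door with the part of the corridor beneath it, and the path enters each such union. For the remaining points it suffices to find a line of sight that crosses the corridor from ceiling to floor at positive abscissae, since the path meets it.

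For a point in a channel other than that of $a_0$, take the line through the foot. For a niche point outside the wedge, take the line through $q_1$.

For a point $y$ of the hall, first consider one blocker. The lines through its two long sides meet the floor at abscissae $X+1$ and $X+2$. Either $y$ is left of the first line, or right of the second, or between them and below the blocker. Accordingly, the blocker does not hide the floor over $[X,X+1]$, $[X+2,X+3]$ or $[X+1,X+2]$.

All pivots but one are at least a fixed distance from $y$. The length of floor hidden by their blockers tends to zero with the blocker size, uniformly in $y$. So $y$ sees a floor point over $[X,X+3]$. ∎

**Lemma 6.** *Every optimal route stays within $\frac12$ of the floor until it first reaches abscissa $0$. It then stays at abscissae below $1$ until it first reaches an active point. That point is in the channel of $a_0$.*

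*Proof.* For the first assertion we use constants independent of $H$. The channel of $a_0$ has area $A=\Theta(H)$. Everything else not seen from $s$ has area $O(1)$.

A walk along the floor sees this channel, through its foot, by time $X+3+O(1/H)$. By Lemma 5, a further walk to $\star$ completes the search. So the optimal cost is at most $(X+3)A+O(1)$.

Let $t_0$ be the first time at which the optimal route has abscissa $0$. Before time $\min(t_0,2X)$ it can see into the channel only through the slits, along ascending lines. These reveal only the tips of the spikes, of area at most 1 for short slits. Thus
$$(A-1)\min(t_0,2X)\le(X+3)A+O(1),$$
so $t_0\le X+3+O(1/H)$. Rising by $\frac12$ on the way would take time at least $\sqrt{(X+3)^2+1/4}$. For large $H$ this is impossible.

After $t_0$, call the unseen points of this channel and of the wedges linked to $a_0$ *heavy*. By Lemma 5(b), all other unseen points have area $O(\delta^4)$. Suppose the route returns to abscissa $1$ before it reaches an active point. Consider the last earlier moment at abscissa $\frac14$. The heavy area is then at least $\delta^2$, in the unit of Section 4.1.

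For the next $\frac32$ time units, the route has abscissa in $(0,2)$ and height at most $\frac32$, so it sees no heavy area. Going instead to the foot of $a_0$ and up the wall sees all heavy area within time $\frac54$. A walk to $\star$ then finishes at cost $O(\delta^4)$. This is cheaper, a contradiction. ∎

**Lemma 7.** *Let $\gamma$ be optimal in $R_N$. Measured from its first active moment, its latencies on the wedges agree almost everywhere with those of an optimal route in the comb.*

*Proof.* Before that moment $\gamma$ meets the vertical side of the door of $a_0$, from which it sees the whole channel. By Lemmas 5 and 6, exactly the wedges are then unseen, up to a null set. Going straight up from there reaches $(0,\ell)$ no later than $\gamma$ becomes active.

*From the comb to the polygon.* Match the wall point at height $t\in[\ell,\ell_p+\ell/4]$ with the arm point at distance $t-\ell/4$ from the spine. Let $X_p<X_{p'}$. From height $\ell$ on the wall of $p$, go down, along the ceiling, and up the slanted side of the door of $p'$. This path has length
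$$\ell+\big(X_{p'}-X_p-\tfrac34\ell\big)+\tfrac54\ell=X_{p'}-X_p+\tfrac32\ell,\tag{6}$$
which is the corresponding distance in the comb. By Lemma 5(a), any comb route can therefore be followed in $R_N$ with no larger latencies.

*From the polygon to the comb.* Define a map $\psi$ from active points to the comb. In the channel of $p$, up to the height of $p$, use the matching by height. As the height increases further, let $\psi$ move at unit rate from $p$ toward $\star$ and stop there. It arrives below height $L$. Map the active points of the hall and the niches to $\star$.

The map $\psi$ does not increase geodesic distances. This is clear along paths of active points. A path that leaves the active part of a channel downward and returns to it does so at height $\ell$ both times. A trip through the corridor between two channels has length at least (6). To see this, raise its points of negative height to the ceiling, which forces it through the foot of $p$ and the left corner of the door of $p'$. A trip through the corridor between a channel and the hall is longer than the diameter of the comb.

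So $\psi\circ\gamma$ extends to a comb route $\tilde\gamma$. When $\gamma$ is in the channel of $p$ above $p$, the route $\tilde\gamma$ has already been at $p$ or at $\star$. Together with Lemma 5(a), this shows that $\tilde\gamma$ detects almost every wedge point no later than $\gamma$ sees it.

Since $\gamma$ is optimal and every comb route can be followed in $R_N$, the route $\tilde\gamma$ is optimal and the latencies agree almost everywhere. ∎

**Theorem 2.** *There is an algorithm that, given $N$, outputs a polygon with holes and a starting point, with integer coordinates and a number of vertices independent of $N$, such that for visibility-based search for a uniform target:*

* *if $\mathcal M$ does not halt on $N$, no optimal route terminates;*
* *if $\mathcal M$ halts after $r$ steps, every optimal route terminates, after traveling a distance of at least $r$.*

*Hence the finite optimum problem is undecidable, and no computable function of the input bounds the length of terminating optimal routes.*

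*Proof.* Everything but the numbers $t_z$ is a fixed finite list of rationals. The area of a wedge is a fixed rational multiple of $t_z^2$. So rational $t_z$ giving the areas required in Section 3.4 can be computed by approximating square roots.

Apply Lemma 7 and Theorem 1, and scale $R_N$ by a common denominator of its coordinates. Scaling preserves optimal routes. A decision procedure, or a computable bound on the length, would contradict (M). ∎

### 4.3 Comparing optimal values

**Theorem 3.** *The comparison problem is undecidable for visibility-based search for a uniform target in polygons with holes, even with integer coordinates and a bounded number of vertices.*

*Proof.* Obtain $R_N'$ from the unscaled $R_N$ by removing a flat isosceles triangle from the corridor. Its base is on the ceiling over $[X_{b_0}+\frac14,X_{b_0}+\frac34]$, and its depth is $\frac1{20X}$. This bump slightly lengthens the way to the lookout. It is so flat that a point within $\frac12$ of the floor sees the same points of $R_N'$ in both polygons.

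Let $V$ and $V'$ be the minimum costs in $R_N$ and $R'_N$. In $R_N$ the bump is seen at time $0$. So a route in $R_N'$ costs no more when viewed in $R_N$, and $V\le V'$.

Suppose $\mathcal M$ does not halt. Follow an optimal route of $R_N$ to the door of $a_0$, and then an optimal comb route, as in Lemma 7. By Theorem 1, the second part never goes to the right of $b_0$. By Lemma 6, the whole route lies in $R_N'$ and has the same cost there. So $V=V'$.

Suppose $\mathcal M$ halts and $V=V'$. An optimal route $\gamma$ of $R_N'$ is then optimal in $R_N$. In $R_N'$, trips through the corridor between the channel of $\star$ and any other channel exceed (6) by at least some $\varepsilon\in(0,1)$. The projection in Lemma 7 therefore also works for the comb with a piece of length $\varepsilon$ inserted at the base of the lookout's arm. It gives a route in that comb whose latencies are at most those of $\gamma$.

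Contract the inserted piece and skip the time spent in it. By Lemma 7, the result is optimal in the original comb. By Theorem 1, it detects positive area at $\star$. It does so at least $\varepsilon$ earlier than $\gamma$, which contradicts Lemma 7. So $V<V'$.

Finally, scale $R_N'$ by the rational factor $|R_N'|/|R_N|$. The two minimum expected times become $V/|R_N|$ and $V'/|R_N|$. They are equal exactly when $\mathcal M$ does not halt. A common scaling makes all coordinates integers. ∎

*Remark.* The construction relies on exact ties and gives no lower bound for approximation. It uses a large constant number of holes, which we have not tried to reduce. Our proofs do not cover simple polygons, the lawn mowing search mechanism of [13], or comparison of the optimum with a given rational number.
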